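# Exact information dimension in energy stratified models with ordered wave numbers and Cauchy disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study $N$ sites on a ring with independent Cauchy on-site energies and a translation-invariant hopping whose eigenvalues increase with the wave number. For every such hopping, at energies where the density of states is bounded below, we find the mean eigenstate entropy up to an error $o(\log N)$. It is the mean logarithm of one plus the distance between the classical wave numbers at two independent sites. This gives the exact phase diagram of the information dimension $D_1$ for the energy stratified model with Cauchy disorder and $N^\beta$ hopping levels, $0<\beta<1$, when the wave numbers are ordered by energy. For a flat band of $N^\beta\le N/2$ consecutive wave numbers, $D_1=2\beta\nu(1-\nu)$ with an explicit $\nu$, and the eigenstates are multifractal: the disorder-averaged dimensions obey $D_q-D_1\asymp1-q$ for $q$ slightly below one. For small $\beta$ and strong stratification, the formula for $D_1$ extends to all bounded disorder densities that are positive and Lipschitz near the given energy.**

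## 1 Introduction

Eigenstates at an Anderson transition are believed to be multifractal, that is, their moments scale with a continuum of dimensions $D_q$ [2]. Models in which this happens throughout a phase are much sought after. The standard candidate is the Rosenzweig–Porter model [3]. Its non-ergodic extended phase is rigorously established [4–6], but that phase has a single dimension for all $q>1/2$.

Kutlin and Khaymovich [1] asked what correlations in the hopping do to this picture. Their hopping matrix has $R=N^\beta$ non-zero eigenvalues, attached to plane waves with randomly assigned wave numbers. When these levels are far from the bulk, cooperative shielding [7] suggests localization. They found instead, by an approximate calculation and numerically, a fractal phase of dimension $\beta$. They left open what correlations in the spectral data of the hopping would do, and whether multifractality can emerge in such models.

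Multifractality is expected when the hopping decays as the inverse distance [8]. The dimensions of such critical models have been obtained mainly by expansions at weak or strong coupling and by numerics [2]. On that basis Bogomolny and Giraud conjectured a relation between $D_1$ and the level compressibility [9]. The closest earlier work is their numerical study of random Toeplitz matrices, where non-trivial dimensions were observed [10]. The recent theorems on power-law hopping [11,12] concern localization and localization lengths rather than critical dimensions.

Here we correlate the hopping eigenvalues with their eigenvectors by ordering the wave numbers by energy. With Cauchy disorder, $D_1$ then has a closed formula for every hopping spectrum that keeps the density of states bounded below. The spectrum may depend on $N$ and may have any number of gaps, and there is no small parameter. For a flat stratified band we also prove multifractality, without tuning $\beta$, the energy or the coupling.

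## 2 Model

The sites are $x\in\mathbb Z_N$, with basis vectors $e_x$. We write $|x|$ for the cyclic distance to $0$ and put $\zeta_x=e^{2\pi ix/N}$. The Hamiltonian is

$$H=\operatorname{diag}(\varepsilon_x)+V,\qquad V=\sum_{k=0}^{N-1}v_k|k\rangle\langle k|,\qquad \langle e_x|k\rangle=N^{-1/2}\zeta_x^k .$$

The $\varepsilon_x$ are independent. Except in Theorem 4, their density is $p(t)=1/\pi(1+t^2)$.

We call $V$ *ordered* if $v_0\le\dots\le v_{N-1}$ and $v_0<v_{N-1}$. A cyclic shift of the wave numbers is a gauge transformation, so the ordering may start at any $k$.

Let $\langle\cdot\rangle_E$ be the average over the disorder and over the normalized eigenstates $\psi$ at energy $E$, made precise in Section 3. The finite-size dimensions are defined by

$$\Big\langle\sum_x|\psi(x)|^{2q}\Big\rangle_E=N^{(1-q)D_q},\qquad \Big\langle-\sum_x|\psi(x)|^2\log|\psi(x)|^2\Big\rangle_E=D_1\log N .$$

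The density of states is $\bar\rho/\pi$, where $\bar\rho=N^{-1}\sum_k[1+(v_k-E)^2]^{-1}$.

A particle of energy $E$ in a constant potential $\varepsilon$ has the classical wave number

$$k(\varepsilon)=\#\{k: v_k<E-\varepsilon\}\pmod N .$$

With two independent Cauchy variables $\varepsilon,\varepsilon'$, and the cyclic distance, define

$$S=\mathbb E\log\big(1+|k(\varepsilon)-k(\varepsilon')|\big).\tag{1}$$

**Theorem 1.** *Let $V$ be ordered and $\bar\rho\ge\rho_0>0$. There are $s_0,C>0$, depending only on $\rho_0$, such that for large $N$ and $|s|\le s_0$,*

$$\Big\langle\sum_x|\psi(x)|^{2(1-s)}\Big\rangle_E\le(\log N)^C\,N^{Cs^2}e^{sS}.\tag{2}$$

*In particular,*

$$D_1=\frac{S}{\log N}+O\bigg(\sqrt{\frac{\log\log N}{\log N}}\bigg),\tag{3}$$

*and all but a fraction $o(1)$ of the mean weight lies on sites with $|\psi(x)|^2=N^{-D_1+o(1)}$. If $S\ge1$, then at any fixed site $|\psi(x)|^2=N^{D_1-2+o(1)}$ in probability.*

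In [1], the spectrum of $V$ consists of $N-R$ zeros and $R=\lfloor N^\beta\rfloor$ independent centred Gaussians of standard deviation $N^\kappa$, where $\kappa=(2-\gamma-\beta)/2$. We keep this spectrum and arrange it in increasing order.

**Corollary 2.** *Fix $0<\beta<1$, $\gamma$ and $E$. Put $\nu=\frac12+\frac1\pi\arctan E$ and $\chi=\nu^2+(1-\nu)^2$. For the ordered Gaussian spectrum, in probability with respect to $V$,*

$$D_1\to\begin{cases}2\nu(1-\nu)\beta,&\beta\le(2-\gamma)/3,\\ \beta-\chi\,(2-\gamma-\beta)/2,&(2-\gamma)/3<\beta\le2-\gamma,\\ 0,&\beta>2-\gamma .\end{cases}$$

For random wave numbers and $\gamma<2$, the prediction of [1] is $\min(\beta,2-\gamma)$, which shows no feature at the shielding threshold $\beta=(2-\gamma)/3$. For ordered wave numbers this threshold is a phase boundary. Below it, at $E=0$, the dimension is $\beta/2$.

The simplest stratified hopping is the *flat band*, $V=v\sum_{k=0}^{R-1}|k\rangle\langle k|$.

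**Theorem 3.** *Fix $E$ and $0<\beta\le1$. Consider the flat band with $R=N^{\beta+o(1)}\le N/2$ and $|v|$ bounded away from zero. Let $\nu$ be the probability that $E-\varepsilon$ lies between $0$ and $v$. Then $D_1=2\beta\nu(1-\nu)+o(1)$. Moreover, there are $c,C>0$ and $q_0<1$ such that for every fixed $q\in(q_0,1)$,*

$$c(1-q)-o(1)\le D_q-D_1\le C(1-q)+o(1).$$

Thus no finite collection of fractal dimensions describes these moments. Near the rank-one limit, neither the Cauchy law nor the ordering inside the band is needed for the value of $D_1$.

**Theorem 4.** *Let the disorder density $p$ be bounded, Lipschitz near $E$, and positive at $E$. Define $\nu\in(0,1)$ by $\pi\nu=\arg\int p(t)(t-E-i0)^{-1}dt$. Let $R=\lfloor N^\beta\rfloor$ with $0<\beta<1/20$. Suppose that $|v_k|\ge R^9$ for $0\le k<R$ and $v_k=0$ otherwise. Then $D_1\to2\beta\nu(1-\nu)$.*

If $21\beta<\min(1,2-\gamma)$, this covers the model of [1], with probability tending to one, when its wave numbers are taken consecutive.

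The origin of (1) can be described briefly. A gap in the spectrum of $V$ is a jump of the dispersion, and it produces a critical $1/|x|$ tail in the hopping. For ordered $V$, the mean logarithm of the Green function between two sites is unchanged if all energies on each of the two arcs between them are made equal. Only two random energies then remain, and the Green function is governed by the mismatch of their wave numbers.

Below, $N$ is large and $c,C$ denote positive constants independent of $N$.

## 3 Observables of interest

For $w\in\mathbb C^N$ put $H(w)=V-E+\operatorname{diag}(w)$ and $G(w)=H(w)^{-1}$. Unless another potential is specified, $G=G(\varepsilon)$. We also write $G^0=G(-i,\dots,-i)$. A site is called *closed* if $w_x=\varepsilon_x$ and *open* if $w_x=-i$. When $W=-\operatorname{diag}(\operatorname{Im}w)\ge0$, the Ward identity gives

$$\operatorname{Im}G=G^*WG=GWG^*,\qquad \|W^{1/2}GW^{1/2}\|\le1.\tag{4}$$

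We reach the eigenstates by spectral averaging [18]. Write $G_{yy}=1/(\varepsilon_y-\sigma_y)$ and $\phi_y=Ge_y/G_{yy}$. Neither $\sigma_y$ nor $\phi_y$ depends on $\varepsilon_y$. If $\varepsilon_y=\sigma_y$, then $\psi=\phi_y/\|\phi_y\|$ is an eigenstate at energy $E$.

Let $\mathbb P_y$ be the law obtained by drawing the other energies with the weight $p(\sigma_y)/\mathbb Ep(\sigma_y)$ and then setting $\varepsilon_y=\sigma_y$. An eigenvalue has derivative $|\psi(y)|^2$ with respect to $\varepsilon_y$. Changing variables from $\varepsilon_y$ to the eigenvalue shows that $\mathbb Ep(\sigma_y)$ is the density of states and that

$$\langle\cdot\rangle_E=N^{-1}\sum_y\mathbb E_y[\,\cdot\,].$$

We use this as the definition at every $E$. On the surface $\det(H-E)=0$ we have $|\partial\varepsilon_y/\partial\varepsilon_x|=|\psi(x)/\psi(y)|^2$. Therefore

$$|\psi(x)|^2d\mathbb P_y=|\psi(y)|^2d\mathbb P_x,\qquad \mathbb E_yF=N\langle|\psi(y)|^2F\rangle_E.\tag{5}$$

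Put $\tau=\|\phi_0\|^2=|\psi(0)|^{-2}$. By translation invariance,

$$\Big\langle\sum_x|\psi(x)|^2f\big(|\psi(x)|^{-2}\big)\Big\rangle_E=\mathbb E_0f(\tau).\tag{6}$$

For Cauchy disorder the weight in $\mathbb P_y$ equals $1/[\bar\rho(1+\sigma_y^2)]$. Hence

$$\mathbb E_yF\le\bar\rho^{-1}\,\mathbb EF\quad\text{if }F\ge0\text{ does not depend on }\varepsilon_y.\tag{7}$$

## 4 Previously known methods

We use three classical facts. Let each variable $w_j$ range over the upper or the lower half-plane, and let $w_j^0=\pm i$ lie in that half-plane. With independent uniform phases $\xi_j$, the discs

$$w_j(z)=w_j^0\,\frac{1+z\xi_j}{1-z\xi_j},\qquad |z|\le1,\tag{8}$$

have independent Cauchy coordinates at each boundary point.

**Lloyd averaging** [13]. If a polynomial $Q$ has no zero in the product of the half-planes, Jensen's formula on the discs (8) gives

$$\mathbb E\log|Q(\varepsilon)|=\log|Q(w^0)|.\tag{9}$$

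By Hurwitz's theorem, $Q$ almost surely stays zero-free when some variables are frozen at their random real values. So (9) also holds conditionally.

**Fractional moments** [15,16]. A holomorphic function $F$ on the disc with $\operatorname{Im}F\ge0$ satisfies $\int_{|z|=1}|F-F(0)|^{1/2}\le C(\operatorname{Im}F(0))^{1/2}$. Let $F$ be a rational matrix function with $\operatorname{Im}F\ge0$ on the product of the half-planes, and put $F^0=F(w^0)$. Polarization gives

$$\mathbb E|\langle h,(F(\varepsilon)-F^0)f\rangle|^{1/2}\le C\big(\langle h,\operatorname{Im}F^0h\rangle\langle f,\operatorname{Im}F^0f\rangle\big)^{1/4}.\tag{10}$$

The same bound holds on each single disc. In particular, $|G_{xy}|$, $|G_{00}|^{-1}$ and $|\sigma_0|$ have bounded moments of order $1/2$.

**The John–Nirenberg inequality** [16]. Let $u$ be the Poisson integral of its boundary values, and let $\omega_z$ be harmonic measure at $z$. If $\int|u-u(z)|\,d\omega_z\le K$ for all $|z|<1$, then $\int e^{c|u-u(0)|/K}d\omega_0\le C$.

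Formula (9) applies to $\det H(w)$ with all variables in the lower half-plane. For a nearest-neighbour chain the cofactor in the end-to-end Green function is constant, and this gives Thouless's exact localization length [14]. For long-range hopping the cofactor depends on all the other energies and in general has zeros in that domain. The next section finds another product of half-planes on which it has none.

## 5 The two-arc averaging method

### 5.1 The main idea

Fix sites $x\ne y$. Let $(x,y)$ be the arc running upwards from $x$ to $y$, without its ends. For $z\ne x$ put

$$g(z)=\cot\frac{\pi(z-x)}N-\cot\frac{\pi(y-x)}N,\qquad |g(z)|\asymp\frac{N|z-y|}{|z-x|\,|x-y|}.$$

Then $g>0$ on $(x,y)$, $g(y)=0$, and $g<0$ on $(y,x)$. Call $w$ *admissible* if $\operatorname{Im}w\le0$ on $(x,y)$ and $\operatorname{Im}w\ge0$ on $(y,x)$.

The following inequality is in the spirit of the positive commutators of Howland and Kato [17].

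**Lemma 5.** *Let $V$ be ordered, $w$ admissible, and $f=H(w)\psi$. If $\psi(x)=f(x)=0$, then*

$$\operatorname{Im}\sum_{z\ne x}g(z)\overline{f(z)}\psi(z)\ \ge\ \sum_{z\ne x}|g(z)|\,|\operatorname{Im}w_z|\,|\psi(z)|^2.\tag{11}$$

*Proof.* Translate so that $x=0$, and write $\psi=\sum\hat\psi_k|k\rangle$. Put $c_k=\hat\psi_0+\dots+\hat\psi_k$. Since $\psi(0)=0$, we have $c_{-1}=c_{N-1}=0$.

The matrix $Z=\operatorname{diag}(\zeta_z)$ maps $|k\rangle$ to $|k+1\rangle$. So $\psi=(1-Z)u$ with $u=\sum c_k|k\rangle$. The vector $\varphi=-i(1+Z)u$ equals $\cot(\pi z/N)\psi(z)$ at each $z\ne0$. Summation by parts gives

$$\operatorname{Im}\langle\varphi,V\psi\rangle=\sum_kv_k\big(|c_k|^2-|c_{k-1}|^2\big)=-\sum_{k=0}^{N-2}(v_{k+1}-v_k)|c_k|^2\le0 .$$

Pair $f=H(w)\psi$ with $\varphi-\cot(\pi y/N)\psi$ and take imaginary parts. This gives $\operatorname{Im}\sum g\bar\psi f\le\sum g\operatorname{Im}w\,|\psi|^2$, which is (11). ∎

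Let $\mathsf M(w)$ be $H(w)$ without row $y$ and column $x$. It does not involve $w_x$ or $w_y$, and $|G_{xy}|=|\det\mathsf M/\det H(w)|$. Let $w^\#$ equal $-i$ on $(x,y)$ and $+i$ on $(y,x)$.

**Proposition 6.** *For ordered $V$, the matrix $\mathsf M(w)$ is invertible whenever $\operatorname{Im}w<0$ on $(x,y)$ and $\operatorname{Im}w>0$ on $(y,x)$. Consequently,*

$$\mathbb E\log|G_{xy}|=\log\Delta(|x-y|),\qquad\Delta(|x-y|):=|\det\mathsf M(w^\#)\det G^0|.\tag{12}$$

*The same mean is obtained if the potential equals $w_1$ on $[y,x)$ and $w_2$ on $[x,y)$, with $w_1,w_2$ independent Cauchy variables.*

*Proof.* A null vector of $\mathsf M$ is a vector $\psi$ with $\psi(x)=0$ and $H(w)\psi\in\mathbb Ce_y$. Since $g(y)=0$, inequality (11) forces $\psi\in\mathbb Ce_y$. If $\psi\ne0$, column $y$ of $V$ has no off-diagonal entries. Then $V$ is scalar, which is excluded.

Now apply (9) separately to $\det\mathsf M$ and to $\det H(w)$, each on its own product of half-planes. This works equally well when they are viewed as polynomials in $w_1,w_2$. The mean depends only on $|x-y|$ by translation invariance and Hermiticity. ∎

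### 5.2 Self-averaging

Inequality (11) also bounds the Green function from below.

**Lemma 7.** *Suppose $H(w)$ is invertible, $\operatorname{Im}w\le0$ everywhere, and $w$ is real on $(y,x)$. Let $B\subset(x,y)$ satisfy $\max_B|g|\le K\min_B|g|$, and put $W_B=W1_B$. Then*

$$\|W_B^{1/2}G^*e_x\|\;\|W_B^{1/2}Ge_y\|\le(1+\sqrt K)\,|G_{xy}|.$$

*If $W$ is supported in $B$, the left side equals $(\operatorname{Im}G_{xx}\operatorname{Im}G_{yy})^{1/2}$.*

*Proof.* We may assume $a=\|W_B^{1/2}G^*e_x\|>0$. Put $h=G_{xy}W_BG^*e_x/a^2$ and $\psi=G(e_y-h)$. Both $\psi$ and $e_y-h$ vanish at $x$. By (11) and Cauchy–Schwarz, $\|W_B^{1/2}\psi\|\le\sqrt K|G_{xy}|/a$. By (4), $\|W_B^{1/2}Gh\|\le|G_{xy}|/a$. Add the two bounds. The last assertion follows from (4). ∎

Let $\mathcal F_A$ be the $\sigma$-algebra generated by the energies in $A$.

**Proposition 8.** *Let $X=\log|G_{xy}|$. For $|s|\le c$ and every set $A$, almost surely,*

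$$\mathbb E\big[e^{s(X-\mathbb E[X|\mathcal F_A])}\,\big|\,\mathcal F_A\big]\le N^{Cs^2}.$$

*In particular, $\mathbb E|G_{xy}|^s\le N^{Cs^2}\Delta(|x-y|)^s$.*

*Proof.* Divide $A^c$ into $O(\log N)$ blocks. Each block is $\{x\}$, or $\{y\}$, or a subset of one arc on which $|g|$ varies by a factor at most two. Let $\mathbb E_B$ denote the average over the energies in a block $B$. We claim that, for almost all values of the other energies,

$$\mathbb E_B\,e^{c|X-\mathbb E_BX|}\le C.\tag{13}$$

For $B=\{x\}$, $X$ is a constant minus $\log|\varepsilon_x-\sigma_x|$, and (13) is elementary. The same holds for $B=\{y\}$.

In the remaining case we may exchange $x$ and $y$ so that $B\subset(x,y)$. Move the variables of $B$ along a disc (8) in the lower half-planes, and let $h(z)$ be the resulting value of $G_{xy}$. It is rational, with no zeros or poles in $|z|<1$. Apply (10) on this disc, recentred at $z$, and then Lemma 7:

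$$\int|h-h(z)|^{1/2}d\omega_z\le C\big(\operatorname{Im}G_{xx}\operatorname{Im}G_{yy}\big)^{1/4}\le C|h(z)|^{1/2}.$$

So the positive part of $\log|h/h(z)|$ has bounded $\omega_z$-integral. The function has mean zero, so its negative part has bounded integral too. Apply the John–Nirenberg inequality and average over the phases. This gives (13), since $\log|h(0)|=\mathbb E_BX$.

Finally, reveal the blocks one at a time. Each martingale difference is a conditional expectation of $X-\mathbb E_BX$. By (13), its conditional moment generating function is at most $e^{Cs^2}$. Multiply these bounds. ∎

### 5.3 The two-valued potential

We now evaluate $\Delta$ using the last assertion of Proposition 6.

**Proposition 9.** *Let $0<s\le1/40$. For $1\le L\le N/2$,*

$$\frac1L\sum_{\ell=1}^L\Delta(\ell)^s\le(\log N)^C\,(e^S/L)^s.\tag{14}$$

*If $S\ge1$ and $0<\theta<1/2$, then*

$$\frac1N\sum_{\theta N\le\ell\le N/2}\Delta(\ell)^{-s}\le C_\theta(\log N)^C\,(e^S/N)^{-s}.\tag{15}$$

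*Proof.* Take $y=0$ and $x=\ell$. In this proof $G$ refers to the potential $w_1$ on $I=[0,\ell)$ and $w_2$ elsewhere. Let $k_j=\#\{k:v_k<E-w_j\}$, and let $d=|k_1-k_2|$ be the cyclic distance. Thus $S=\mathbb E\log(1+d)$.

*Step 1: orthogonal polynomials.* Let $\mathsf a$ be the Fourier multiplier

$$a_k=\frac{v_k-E+w_1}{v_k-E+w_2}.$$

Identify $e_j$ with the monomial $z^j$, evaluated at the points $z_k=e^{-2\pi ik/N}$. Then $\mathsf a$ is the Gram matrix of the real weight $a_k/N$. Let $\Phi_\ell^a$ be its monic orthogonal polynomial of degree $\ell$. It exists because $\mathsf a_{II}$ is almost surely invertible. The resolvent identity gives $(w_1-w_2)G_{\ell0}=\mathsf a_{\ell I}\mathsf a_{II}^{-1}e_0$, so

$$\Theta_\ell:=|w_1-w_2|\,|G_{\ell0}|=|\Phi^a_\ell(0)|.$$

If $d=0$, the weight has constant sign, and we put $b=|a|$. Otherwise put

$$b_k=\frac{a_k}{s_1(k)s_2(k)}>0,\qquad s_j(k)=2\sin\frac{\pi(k-k_j+1/2)}N .$$

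Let $\Phi_n$ be the monic orthogonal polynomials of $b$, let $\Phi_n^*$ be the reversed polynomials, and put $\alpha_n=\Phi_n(0)$. For $1\le n<N$ we have $|\alpha_n|<1$ and $\Phi_n=z\Phi_{n-1}+\alpha_n\Phi^*_{n-1}$, and $\Phi_n$ has no zero on the circle [19]. Appendix A shows that

$$\Gamma:=1+\sum_{1\le n\le N/2+1}|\alpha_n|\quad\text{satisfies}\quad\mathbb E\Gamma\le C\log^2N.\tag{16}$$

For $d=0$ we have $\Theta_\ell=|\alpha_\ell|$. For $d\ne0$ we use Christoffel's transformation. Up to a constant phase, $s_1s_2=z^{-1}(z-\eta_1)(z-\eta_2)$, where $\eta_j=e^{-2\pi i(k_j-1/2)/N}$. Put

$$u_j=\frac{\Phi_{\ell+1}(\eta_j)}{\Phi^*_{\ell+1}(\eta_j)},\qquad B_\ell=\frac{\eta_1-\eta_2}{\bar u_1-\bar u_2}.$$

Here $|u_j|=1$. Also $u_1\ne u_2$, since otherwise $(\Phi_{\ell+1}-u_1\Phi^*_{\ell+1})/[(z-\eta_1)(z-\eta_2)]$ would be a null vector of $\mathsf a_{II}$.

The monic polynomial

$$(z-\eta_1+B_\ell\bar u_1)\Phi_{\ell+1}-B_\ell\Phi_{\ell+1}^*$$

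vanishes at $\eta_1,\eta_2$ and is $b$-orthogonal to $z,\dots,z^\ell$. It therefore equals $(z-\eta_1)(z-\eta_2)\Phi_\ell^a$. Evaluating at zero gives

$$\Theta_\ell=\big|\eta_1\alpha_{\ell+1}+B_\ell(1-\bar u_1\alpha_{\ell+1})\big|.$$

Since $|B_\ell|\ge\sin(\pi d/N)\ge2d/N$, we obtain

$$2d/N-2|\alpha_{\ell+1}|\ \le\ \Theta_\ell\ \le\ |\alpha_{\ell+1}|+2|B_\ell|.\tag{17}$$

*Step 2: the upper bound.* Let $d\ne0$, and label the two points so that $\eta_1/\eta_2=e^{i\delta}$ with $\delta=2\pi d/N$. Follow a lift $\vartheta$ of $\arg(u_1/u_2)$ as the degree increases. Each step of the recursion first adds $\delta$ to $\vartheta$. It then applies the map $u\mapsto(u+\alpha_n)/(1+\bar\alpha_nu)$ to both points. This map moves $\vartheta$ by $O(|\alpha_n|)$ without crossing $2\pi\mathbb Z$. If $|\alpha_n|\le1/2$, it multiplies arc lengths by factors $1+O(|\alpha_n|)$ lying in $[1/3,3]$.

Fix $0<\lambda\le1$ and put $h=\pi\delta/(2\lambda)\ge\delta$. Define

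$$\Psi(\vartheta)=\int_0^\vartheta 1\{\operatorname{dist}(t,2\pi\mathbb Z)\le2h\}\,dt .$$

Adding $\delta$ never decreases $\Psi$. If $|B_\ell|>\lambda$, then $\vartheta$ is within $h$ of $2\pi\mathbb Z$, and adding $\delta$ increases $\Psi$ by $\delta$. Each Möbius map changes $\Psi$ by at most $Ch|\alpha_n|$. Up to degree $N/2+1$, the angle grows by at most $C(d+\Gamma)$, so $\Psi$ grows by at most $Ch(d+\Gamma)$.

Hence $|B_\ell|>\lambda$ for at most $C(d+\Gamma)/\lambda$ values of $\ell$. By (17),

$$\#\{\ell\le N/2:\Theta_\ell>\lambda\}\le C(1+d)\Gamma/\lambda,\qquad0<\lambda\le1 .$$

This also holds for $d=0$. Integrating in $\lambda$ gives

$$\frac1L\sum_{\ell\le L}\min(\Theta_\ell,1)^{1/2}\le C\big((1+d)\Gamma/L\big)^{1/2}.$$

Now $|G_{\ell0}|\le\min(\Theta_\ell,1)\big(|w_1-w_2|^{-1}+|G_{\ell0}|\big)$. The last factor has a bounded moment of order $1/2$, by (10). Cauchy–Schwarz and (16) give

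$$\frac1L\sum_{\ell\le L}\mathbb E\bigg(\frac{L|G_{\ell0}|}{1+d}\bigg)^{1/4}\le C\log N .$$

Jensen's inequality and Proposition 6 yield (14).

*Step 3: a lower bound of order $1/N$.* The lower bound in (17) is useless for small $d$. We supplement it by showing that, for $S\ge1$ and $\theta N\le\ell\le N/2$,

$$\mathbb E\,|NG_{\ell0}|^{-1/20}\le C_\theta(\log N)^C.\tag{18}$$

We first need two facts about $G^0$. Let $\mu_k=\mathbb P(k(\varepsilon)=k)$ for $k\in\mathbb Z_N$. The unitary matrix $1+2iG^0$ has a multiplier $U_k$ with $U_k/U_{k-1}=e^{-2\pi i\mu_k}$. Its total variation is at most $2\pi$, so $|G^0_{z0}|\le C/(1+|z|)$. By Parseval's identity,

$$\mathcal N:=\sum_z|z|\,|G^0_{z0}|^2\ \ge\ \frac1{8\pi}\Big|\sum_k(1-e^{-2\pi i\mu_k})\Big|\ \ge\ c\,(1-\max_k\mu_k)^2 .$$

For the last inequality, use the imaginary part if $\max\mu_k\le1/4$ and the real part otherwise. Since $1\le S\le2(1-\max\mu_k)\log N$, we have $\mathcal N\ge c/\log^2N$.

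Let $\mathsf K$ be the restriction of $\mathsf M^{-1}$ to the sites other than $x,y$. Lemma 5 says that $\operatorname{Im}(g\mathsf K)\ge0$ on the admissible half-planes. It also shows that $\mathsf K(w^\#)$ is a contraction for the norm $\|f\|_g^2=\sum_{z\ne x,y}|g||f|^2$. By (10), for deterministic $f$ and $h$,

$$\mathbb E|\langle h,\mathsf Kf\rangle|^{1/2}\le C\big(\|h\|_{1/g}\|f\|_g\big)^{1/2}.\tag{19}$$

Let $H'$ be the matrix $H(w)$ with the sites $x,y$ opened, and put $G'=H'^{-1}$. By (4), changing an open site to the value $w_j$ multiplies the determinant by a factor of modulus at most $2+|w_j|$. Thus

$$|G_{xy}|^{-1}\le(2+|w_1|)(2+|w_2|)\,|G'_{xy}|^{-1}.$$

Put $r(z)=|z-x|\,\overline{G^0_{xz}}/\mathcal N$ and $\psi^0=G^0r$. Then $r(x)=0$ and $\psi^0(x)=1$, so $f=H'\psi^0$ vanishes at $x$. The same construction for the adjoint gives $\varphi^0$ with $\varphi^0(y)=1$, such that $h=H'^*\varphi^0$ vanishes at $y$.

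The vector $\psi^0-\mathsf M^{-1}f$ equals one at $x$, and $H'$ maps it to a multiple of $e_y$. That multiple is $1/G'_{xy}$. Pairing with $\varphi^0$ gives

$$1/G'_{xy}=\langle\varphi^0,f\rangle-\langle h,\mathsf Kf\rangle .$$

Both $f$ and $h$ are affine in $(w_1,w_2)$. Their coefficient vectors, and $\varphi^0$, have entries bounded by $C\log N/\mathcal N$. The sums of $|g|$ and of $1/|g|$ over $z\ne x,y$ are at most $C_\theta N\log N$. By (19),

$$|NG_{xy}|^{-1}\le(2+|w_1|+|w_2|)^4\,Y,\qquad \mathbb EY^{1/2}\le C_\theta(\log N)^C .$$

Cauchy–Schwarz gives (18).

*Step 4: the lower bound.* By (17), and trivially for $d=0$,

$$\frac{1+d}{N|G_{\ell0}|}\le|w_1-w_2|+\frac{1+N|\alpha_{\ell+1}|}{N|G_{\ell0}|}.$$

Raise this to the power $1/40$ and average over $\ell,w_1,w_2$. By Cauchy–Schwarz, (16) and (18), the result is at most $C_\theta(\log N)^C$. Jensen's inequality and Proposition 6 yield (15). ∎

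### 5.4 The fractal dimension $D_1$

In this subsection $s>0$ is sufficiently small, and $a\lesssim b$ means $a\le(\log N)^CN^{Cs^2}b$.

For a proper subset $A$ of the ring, let $G^A$ be the resolvent with $A$ closed and $A^c$ open. For $y\in A$ put $\rho_y^A=\operatorname{Im}G^A_{yy}$.

**Lemma 10.**

1. *Almost surely $\rho_y^A>0$. The density of $\mathbb P_y$ with respect to $\mathbb P$ on $\mathcal F_A$ is $\rho_y^A/\bar\rho$.*
2. *$\mathbb E_y(\rho_y^A)^{-s}\le C\,[\mathbb E(\rho_y^A)^{2s}]^{1/2}$.*
3. *For each integer $1\le L\le N/8$ there is a deterministic interval $A$, which may depend on $s$, such that $[-L,L]\subset A\subset[-3L,3L]$ and $\mathbb E(\rho^A_0)^s\lesssim(e^S/L)^s$.*

*Proof.* (1) If $\rho_y^A=0$, then $G^Ae_y$ vanishes outside $A$, by (4). It then equals $Ge_y$, so $G_{xy}=0$ for $x\notin A$. This has probability zero by Proposition 6.

For $A=\{x\}^c$, formula (5) gives the density

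$$\frac{|\phi_x(y)|^2}{\bar\rho(1+\sigma_x^2)}=\frac{|G^A_{yx}|^2}{\bar\rho}=\frac{\rho_y^A}{\bar\rho}.$$

For any other $z\in A$, the entry $G^A_{yy}$ is a linear fractional function of $\varepsilon_z$. Its only possible pole lies in the upper half-plane, because $\rho_z^A>0$. So averaging over $\varepsilon_z$ opens the site $z$. Repeating this gives the density for every $A$.

(2) As a function of the uniform phase $(\varepsilon_y+i)/(\varepsilon_y-i)$, the quantity $\mathsf P=(1+\varepsilon_y^2)\rho_y^A$ is a Poisson kernel of the disc. A Möbius change of variable gives $\mathbb E\mathsf P^{1-s}=\mathbb E\mathsf P^s$. This is the symmetry found in [20]. Hence

$$\bar\rho\,\mathbb E_y(\rho_y^A)^{-s}=\mathbb E(\rho_y^A)^{1-s}\le\mathbb E\big[(1+\varepsilon_y^2)^s(\rho_y^A)^s\big].$$

Now apply Cauchy–Schwarz.

(3) Let $J=[-2L,2L]$ and $-L\le y<x\le L$. Then $J^c\subset(x,y)$, and $|g|$ varies by a bounded factor on $J^c$. Lemma 7 gives $\rho_x^J\rho_y^J\le C|G^J_{xy}|^2$. By the conditional form of (9), $\log|G^J_{xy}|=\mathbb E[\log|G_{xy}|\,|\,\mathcal F_J]$. Jensen's inequality, Proposition 8 and (14) now give

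$$\mathbb E\bigg(\frac1{2L+1}\sum_{|y|\le L}(\rho^J_y)^s\bigg)^2\le\frac CL+\frac CL\sum_{\ell=1}^{2L}\mathbb E|G_{\ell0}|^{2s}\lesssim(e^S/L)^{2s}.$$

Choose the $y$ that minimizes $\mathbb E(\rho_y^J)^s$ and put $A=J-y$. ∎

**Proof of Theorem 1.** By (6), inequality (2) is the statement $\mathbb E_0\tau^{\pm s}\lesssim e^{\pm sS}$.

*Positive moments.* For $L=1,2,4,\dots\le N/8$ put $\tau_L=\sum_{3L<|x|\le8L}|\phi_0(x)|^2$. Take $A$ from Lemma 10(3), with exponent $4s$. The sites in this sum lie outside $A$, so (5) and (7) give

$$\mathbb E_0[\tau_L\rho_0^A]=\sum_{3L<|x|\le8L}\mathbb E_x\rho_0^A\le16L .$$

By Cauchy–Schwarz and Lemma 10,

$$\mathbb E_0\tau_L^s\le(16L)^s\,\big[\mathbb E_0(\rho_0^A)^{-2s}\big]^{1/2}\lesssim e^{sS}.$$

There are $O(\log N)$ values of $L$. The sites $|x|\le3$ contribute a bounded moment, by (7) and (10). Thus $\mathbb E_0\tau^s\lesssim e^{sS}$.

*Negative moments.* Since $\tau\ge1$, we may assume $S\ge1$. Take $A$ from Lemma 10(3), with $L=\lfloor N/16\rfloor$ and exponent $3s$, and put $r_x=\rho_x^{A+x}$. Translation invariance, (5) and Lemma 10(1) give

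$$\sum_x\mathbb E_0\frac{|\psi(x)|^2}{r_x}=\sum_y\mathbb E_y\frac{|\psi(0)|^2}{r_0}=\mathbb E_0\frac1{r_0}=\frac1{\bar\rho}.\tag{20}$$

For $|x|\ge N/4$ write

$$\frac1\tau=\frac{N|\psi(x)|^2}{r_x}\cdot\frac{r_x}N\cdot\bigg|\frac{G_{00}}{G_{x0}}\bigg|^2.\tag{21}$$

The last two factors do not depend on $\varepsilon_0$, so (7) applies to them. Average over these $x$ and use Hölder's inequality. The first factor is controlled by (20), and the second by Lemma 10(3). The third is controlled by (10), Proposition 8 and (15). The result is

$$\mathbb E_0\tau^{-s}\lesssim(e^S/N^2)^s(e^S/N)^{-2s}=e^{-sS}.$$

This proves (2).

*Consequences.* Jensen's inequality gives $|\mathbb E_0\log\tau-S|\le Cs\log N+Cs^{-1}\log\log N$. Optimizing over $s$ gives (3). Markov's inequality gives $\tau=e^SN^{o(1)}$ in $\mathbb P_0$-probability, which by (6) is the statement about the weight.

Finally, the intensity at a fixed site under $\langle\cdot\rangle_E$ has the law of $|\phi_0(x)|^2/\tau$ under $\mathbb P_0$, with $x$ uniform. If $S\ge1$, Propositions 8 and 9, with $\theta$ arbitrarily small, give $|\phi_0(x)|=e^SN^{-1+o(1)}$ in probability. So this intensity is $e^SN^{-2+o(1)}$. ∎

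**Proof of Corollary 2.** The zero eigenvalues of $V$ give $\bar\rho\ge1/(2+2E^2)$. Fix generic $\varepsilon,\varepsilon'$ and let $d=|k(\varepsilon)-k(\varepsilon')|$.

Suppose $\kappa\ge0$. The number $n$ of Gaussian levels between $E-\varepsilon$ and $E-\varepsilon'$ is binomial, with mean of order $N^{\beta-\kappa}$. These two energies have the same sign with probability $\chi$, and then $d=n$. Otherwise $d=R-n=N^{\beta+o(1)}$. Bounded convergence gives

$$S/\log N\to\chi\max(\beta-\kappa,0)+(1-\chi)\beta .$$

If $\kappa<0$, then $\max|v_k|\to0$ in probability, so $d=0$ with probability tending to one. In both cases apply (3). ∎

### 5.5 A Brownian process for the flat band: multifractality

We prove Theorem 3. For the flat band $S=2\nu(1-\nu)\log(1+R)$, so Theorem 1 gives $D_1$ and the upper bound on $D_q$. It remains to show that, for small fixed $s>0$,

$$\mathbb E_0\tau^s\ge e^{sS}N^{cs^2-o(1)}.\tag{22}$$

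We do this by showing that $\log|G_{x0}|$ acquires a new fluctuation on a positive fraction of all length scales.

Conjugation by $\operatorname{diag}(e^{-i\pi(R-1)z/N})$, $0\le z<N$, makes $V$ real and symmetric. Then $G(w)$ is symmetric, so Lemma 7 applies to either arc. Since $[Z,V]$ has rank at most two, the matrix

$$\mathcal A_{ab}=(\zeta_a-\zeta_b)G_{ab},\qquad\mathcal A=-G[Z,V]G,$$

is antisymmetric of rank at most two. Hence

$$\mathcal A_{x0}\mathcal A_{ab}=\mathcal A_{xa}\mathcal A_{0b}-\mathcal A_{xb}\mathcal A_{0a}.\tag{23}$$

Below, $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $[\,\cdot\,]$ is quadratic variation.

*The process.* Fix $x\in[N/4,3N/4]$ and put $X=\log|G_{x0}|$. Let $\ell_j=4^j\ell_0$, where $\ell_0$ is a sufficiently large fixed multiple of $\lceil N/R\rceil$. Let $m\asymp\log N$ be the largest index with $\ell_m\le N/256$. Put $J_j=(\ell_j,2\ell_j]$ and $J_j'=(2\ell_j,4\ell_j]$, and let $I_j$ be the middle third of $J_j$.

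At time zero, the sites of $(\ell_1,x)$ are open and all others are closed. For $j=1,\dots,m$, close first $J_j'$ and then $J_j$, each in increasing order. To close a site $z$, run $w_z$ as a planar Brownian motion from $-i$ until it hits the real line. The exit law is Cauchy, and

$$dG_{ab}=-G_{az}G_{zb}\,dw_z .$$

Let $\mathcal F_t$ be the filtration, $t_j$ the time at which the closing of $J_j$ starts, and $T$ the final time. All open sites lie on one arc, so (9) shows that

$$M_t:=\log|G_{x0}(t)/G_{x0}(0)|=\mathbb E[X|\mathcal F_t]-\mathbb E[X|\mathcal F_0].$$

*Step 1: bounded variation per block.* Let $B$ be $J_j$ or $J_j'$, and let $I$ be a set of open sites at distance at least $c\ell_j$ from $B$. Fix $z_0\in B$. The matrix

$$\frac{W_z^{1/2}\mathcal A_{za}}{\zeta_{z_0}-\zeta_a}=W_z^{1/2}G_{za}\Big(1+\frac{\zeta_z-\zeta_{z_0}}{\zeta_{z_0}-\zeta_a}\Big),\qquad z\in B,\ a\in I,$$

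has rank at most two, and has bounded operator norm by (4). Its entries dominate $cW_z^{1/2}|G_{za}|$. Therefore $\|W^{1/2}G_{BI}\|_2\le C$.

While $B$ is being closed, let $O\supset I$ be the set of open sites outside $B$. By (4),

$$\operatorname{Im}\operatorname{Tr}G_{II}=\|G_{OI}\|_2^2+\|W^{1/2}G_{BI}\|_2^2 .$$

The left side and $G_{OI}$ are bounded martingales, and the last term ends at zero. So at every stopping time, the expected remaining quadratic variation of $G_{OI}$ in this block equals

$$\|W^{1/2}G_{BI}\|_2^2\le C.\tag{24}$$

A continuous increasing process $Q$, started at zero, whose expected remaining increase is always at most $C$ satisfies $\mathbb Ee^{Q/2C}\le2$. This is the energy inequality [21]. Thus the quadratic variation in each block has a bounded conditional exponential moment.

*Step 2: many scales are non-degenerate.* Put

$$\Lambda_j=\frac N{\ell_j}\|\mathcal A_{I_{j+1}I_{j+1}}\|_2,\qquad\Lambda_j'=\|G_{I_jI_{j+1}}\|_2 .$$

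Both are seminorms of the restriction of $G$ to $I_j\cup I_{j+1}$, dominated by $C\|\cdot\|_2$. Both are at most $C$ until time $t_j$, by the rank bound, (4) and Step 1. Both are at least $c$ at $G=G^0$, because

$$|G^0_{ab}|\asymp\frac{|\sin(\pi R(a-b)/N)|}{|a-b|}.$$

Choose linear functionals $\lambda_j,\lambda_j'$ that equal one at $G^0$ and are dominated by $C\Lambda_j$ and $C\Lambda_j'$ respectively. Then

$$\mathcal Z_t=\sum_{j=1}^m(\lambda_j\lambda'_j)\big(G(t\wedge t_j)\big)$$

is a martingale, since each term is a bounded holomorphic function of the potentials. For the same reason $\mathbb E\mathcal Z_0=m$. As $|\mathcal Z_0|\le Cm$, the event $\mathcal E=\{\operatorname{Re}\mathcal Z_0\ge m/2\}$ has probability at least $c$.

Let $I$ be the union of the intervals occurring in the terms not yet stopped. While $w_z$ moves, the coefficient of $dw_z$ in $d\mathcal Z$ has modulus at most $C\|G_{zI}\|_2^2$. Hence $d[\mathcal Z]\le C\,d[G_{II}]$.

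Step 1 gives $[\mathcal Z]_T\le Cm$, except with probability $e^{-cm}$. The exponential martingale inequality then gives $|\mathcal Z_T-\mathcal Z_0|\le m/4$, except with probability $Ce^{-cm}$. So on $\mathcal E$, outside an event of that probability, at least $cm$ indices satisfy $\Lambda_j,\Lambda_j'\ge c$ at time $t_j$. Call these indices *good*.

*Step 3: a good scale produces a fluctuation.* While $z\in J_j$ is being closed, all other open sites lie in $(z,x)$. Take $O=(4\ell_j,x)$ and $I=I_{j+1}$. Lemma 7, applied twice, gives

$$|G_{z0}|\ge c\|G_{zO}\|_2\|G_{0O}\|_2,\qquad|G_{xz}|\ge c\|G_{xI}\|_2\|G_{zI}\|_2 .$$

Taking norms in (23) over $a,b\in I$ gives $\Lambda_j|G_{x0}|\le C\|G_{xI}\|_2\|G_{0I}\|_2$. Therefore

$$\bigg|\frac{G_{xz}G_{z0}}{G_{x0}}\bigg|\ge c\Lambda_j\|G_{zO}\|_2\|G_{zI}\|_2,\qquad\text{that is,}\qquad d[M]\ge c\Lambda_j^2\,d[G_{OI}].$$

Suppose $j$ is good, and condition on $\mathcal F_{t_j}$. By (24), the increase of $[G_{OI}]$ in this block has mean at least $\Lambda_j'^2\ge c$. By Step 1 it has bounded second moment. So it exceeds some $c_1>0$ with probability at least $c_1$.

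The seminorm $\Lambda_j$ is Lipschitz in $G_{OI}$. By Doob's inequality, the probability that it halves before this increase reaches $b$ is at most $Cb$. Choose a small constant $b$. Then $[M]$ increases by at least $c$ in this block, with conditional probability at least $c$. Together with Step 2 and the binomial tail bound, this gives

$$\mathbb P\big(\mathcal E,\ [M]_T<cm\big)\le Ce^{-cm}.\tag{25}$$

*Step 4: change of measure.* Fix $\eta>0$. Define $r_x$ as in (20), using a sufficiently small exponent in Lemma 10(3), so that $r_x\le e^SN^{-1+\eta}$ with probability $1-o(1)$. By (15) and (20), we can choose $x\in[N/4,3N/4]$ with

$$\Delta(|x|)\ge e^SN^{-1-\eta},\qquad\mathbb E_0\big[N|\psi(x)|^2/r_x\big]\le C.\tag{26}$$

For small fixed $t>0$, let $\Omega=\exp(tM_T-t^2[M]_T/2)$. Proposition 8 gives $\mathbb E\Omega^2\le\mathbb Ee^{2tM_T}\le N^{Ct^2}$. With Doob's inequality, this also shows that the stochastic exponential is a true martingale. So $\mathbb Q=\Omega\,\mathbb P$ is a probability measure. Under $\mathbb Q$, the energies outside $(\ell_1,4\ell_m]$ keep their joint law. These energies determine $\mathcal E$, $r_x$ and $\mathbb E[X|\mathcal F_0]$.

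It follows that with $\mathbb Q$-probability at least $c$, all of the following hold:

- $[M]_T\ge cm$, by (25) and Cauchy–Schwarz, provided $t$ is small;
- $r_x\le e^SN^{-1+\eta}$;
- $\mathbb E[X|\mathcal F_0]\ge\log\Delta(|x|)-\eta\log N$, by Proposition 8;
- $X-\mathbb E[X|\mathcal F_T]\ge-\eta\log N$, by its conditional form.

On this event $e^{tX}\ge\Omega\,N^{ct^2}(e^SN^{-1-3\eta})^t$. So $Y=N|G_{x0}|^2/r_x$ satisfies

$$\mathbb EY^{t/2}\ge cN^{ct^2}\big(e^SN^{-7\eta}\big)^{t/2}.$$

On the other hand, (21) gives $Y=\tau\cdot(N|\psi(x)|^2/r_x)\cdot|G_{00}|^2$, with $\psi=\phi_0/\|\phi_0\|$. Since $\mathbb E(1+\sigma_0^2)^{1/4}\le C$, Hölder's inequality gives $\mathbb EF^{1/5}\le C(\mathbb E_0F)^{1/5}$ for every $F\ge0$ that does not depend on $\varepsilon_0$. Apply Hölder's inequality to the three factors of $Y$, and use (26) and (10):

$$\mathbb EY^{t/2}\le C\big(\mathbb E_0\tau^{15t/2}\big)^{1/15}.$$

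Put $s=15t/2$. Since $\eta$ is arbitrary, this proves (22) and Theorem 3. ∎

## 6 Conclusions

For Cauchy disorder, ordered hopping and a density of states bounded below, the eigenstate entropy is the two-site average (1), up to $o(\log N)$. The reason is that the off-diagonal cofactor has no zeros when the two arcs between the sites carry opposite signs of absorption. This gives the exact mean logarithm of the Green function, its concentration, and the reduction to two random energies.

The spectrum of the hopping and the flatness of its eigenvectors therefore do not fix the dimension at the value $\beta$. For consecutive wave numbers, Theorem 4 gives $D_1\le\beta/2+o(1)$, and $D_2\le D_1$ by Jensen's inequality. So the count of orthogonality conditions in [1] is not a lower bound on these dimensions. This does not contradict the result of [1] for random wave numbers. With Cauchy disorder, the flat band gives a multifractal phase for every $0<\beta\le1$.

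## 7 Outlook and discussion

We have not computed $D_q$ for $q\ne1$, or proved that it converges as $N\to\infty$. Strict multifractality is proved only for the flat band, for disorder-averaged moments, and for $q$ slightly below one. Extending it to the other phases of Corollary 2 requires a substitute for the rank-two identity (23).

Theorem 4 suggests that (1) survives for other disorder laws, with the Cauchy probabilities replaced by scattering phases. Beyond the range of that theorem, this is a conjecture.

For a flat band with $R\asymp N$, the relation proposed in [9], combined with Theorem 3, predicts the level compressibility $\nu^2+(1-\nu)^2$. At $\nu=1/2$ this is the semi-Poisson value associated with random Toeplitz matrices [10]. We make no claim about level statistics here.

## A The bound on the recursion coefficients

We prove (16). Let $\mathsf b$ be the Fourier multiplier $b$, put $\phi=\log b$, and define

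$$F(n)=\log\det\mathsf b_{[0,n)[0,n)}-\frac nN\sum_k\phi_k .$$

Then $F(0)=F(N)=0$. The second difference of $F$ at $n$ is $\log(1-|\alpha_n|^2)\le-|\alpha_n|^2$ [19]. With $n_0=\lfloor N/2\rfloor+1$, inverting the second difference gives

$$\sum_{n\le n_0}n|\alpha_n|^2\le3F(n_0).\tag{27}$$

By the Cauchy–Binet formula, $F(n_0)$ is convex in $\phi$. It is unchanged when a constant is added to $\phi$. Let $t$ be the total variation of $\phi$. Up to a constant, $\phi$ is a convex combination of functions $t1_J$, where $J$ is a cyclic interval of wave numbers. So it suffices to bound $F(n_0)$ for these functions.

Let $\Pi$ be the projection on the wave numbers in $J$, let $I=[0,n_0)$, and let $\lambda_j$ be the eigenvalues of $\Pi_{II}$. For $\phi=t1_J$,

$$F(n_0)=\sum_j\big[\log(1+(e^t-1)\lambda_j)-t\lambda_j\big]\le\sum_j\min\big(t,\ 2e^t\lambda_j(1-\lambda_j)\big).$$

The non-zero numbers $\lambda_j(1-\lambda_j)$ are the squared singular values of $\Pi_{I^cI}$. We use the standard low-rank approximation of Cauchy kernels. The entries of $\Pi_{I^cI}$ are those of a matrix of rank at most two with bounded entries, divided by $N(\zeta_x-\zeta_y)$.

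Cut $I$ into $O(\log N)$ intervals, each with a centre $y_0$ such that $|\zeta_y-\zeta_{y_0}|\le\frac12|\zeta_x-\zeta_{y_0}|$ for $y$ in the interval and $x\notin I$. On each interval keep $r$ terms of the geometric series for $1/(\zeta_x-\zeta_y)$. This approximates $\Pi_{I^cI}$ by a matrix of rank $Cr\log N$, with Hilbert–Schmidt error $CN2^{-r}$. Taking $r=C(t+\log N)$ gives $F(n_0)\le C(t+\log N)^2\log N$. By (27) and Cauchy–Schwarz,

$$\Gamma\le C(t+\log N)\log N .$$

The sequences $|a_k|$ and $|s_j(k)|$ each have a bounded number of monotone pieces, and $c/N\le|s_j|\le2$. So $t\le C\log N+C\max_k|\log|a_k||$. The formula $a_k=1+(w_1-w_2)/(v_k-E+w_2)$, and its counterpart for $1/a_k$, give $\mathbb P(|\log|a_k||>u)\le Ce^{-u/2}$. Hence $\mathbb Et\le C\log N$, and (16) follows. ∎

## B General disorder

We prove Theorem 4. Let $\mathcal U$ be the $N\times R$ matrix with columns $|0\rangle,\dots,|R-1\rangle$. Let $\mathsf m$ be diagonal, with $\mathsf m_0=0$ and $\mathsf m_x=1/(\varepsilon_x-E)$ for $x\ne0$. Solving the eigenvalue equation away from site $0$ gives

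$$\phi_0=e_0-\mathsf m\,\mathcal UK^{-1}\mathcal U^*e_0,\qquad E-\sigma_0=\langle e_0,\mathcal UK^{-1}\mathcal U^*e_0\rangle,\tag{28}$$

where $K=\operatorname{diag}(1/v_k)+\mathcal U^*\mathsf m\,\mathcal U$.

Let $\omega=\int p(t)(t-E-i0)^{-1}dt$. For $x\ne0$, let $\mathsf m'_x$ be Cauchy with centre $\operatorname{Re}\omega$ and width $\operatorname{Im}\omega=\pi p(E)$. Both tails of $\mathsf m_x$ and of $\mathsf m_x'$ equal $p(E)/u+O(u^{-2})$. Under the quantile coupling, $\mathsf m_x-\mathsf m_x'$ is therefore bounded. It has mean zero, since both symmetrically truncated means tend to $\operatorname{Re}\omega$.

We can write $\mathsf m'_x=\lambda/(\varepsilon_x'-E')$, where $\varepsilon_x'$ is standard Cauchy, $E'=-\cot\pi\nu$ and $\lambda>0$. Put $K'=\lambda/N+\mathcal U^*\mathsf m'\mathcal U$, and define $\phi_0'$ by (28). This is exactly the vector $\phi_0$ of the flat band with $v=N$ at energy $E'$.

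We write $O_P$ for bounds in probability. By (10), the entries of $K'^{-1}$ have bounded moments of order $1/2$, so $\|K'^{-1}\|=O_P(R^4)$. The entries of $\mathcal U^*(\mathsf m-\mathsf m')\mathcal U$ are centred with variance $O(1/N)$. Since $\beta<1/20$, it follows that $\|K-K'\|=O_P(R^{-9})$, and hence

$$\|K^{-1}-K'^{-1}\|=O_P(R^{-1}).$$

Also $\|\mathcal U^*e_0\|=\sqrt{R/N}$, $\|\mathsf m\,\mathcal U\|=O_P(\sqrt{NR})$ and $\|\mathsf m-\mathsf m'\|\le C$. Thus (28) gives $\|\phi_0-\phi_0'\|=O_P(1)$.

Formula (28) also shows that $\sigma_0\to E$ in probability, and likewise in the Cauchy model. So in both models the bounded weight defining $\mathbb P_0$ tends to one in probability. By Theorem 1, $\|\phi_0'\|^2=N^{2\beta\nu(1-\nu)+o(1)}$ in probability. The same therefore holds for $\tau$ under $\mathbb P_0$.

Finally, $\tau\ge1$, and $\mathbb E_0\tau\le N$ by (5). So $\log\tau/\log N$ is uniformly integrable, and (6) gives $D_1\to2\beta\nu(1-\nu)$. ∎
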